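\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{How Many Nodes Is State Feedback Worth? Exponential Savings and Squared Memory in Random Echo State Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An echo state network (ESN) can be modified from the outside by adding a trained linear function of its state to its input. Ehlers, Nurdin and Soh proved that this almost always lowers the training error, and found numerically that it is worth at least a doubling of the number of nodes. We show that it can be worth exponentially many nodes. We consider a sigmoid ESN with $n$ nodes, independent Gaussian weights and binary inputs. With high probability, one such network solves every task in an explicit family of fading memory tasks with uniform error $n^{-c}$, and its closed loop has the echo state property. On average over the same family, no fixed reservoir with $\exp(n^c)$ nodes and a linear readout does appreciably better than predicting zero. We also determine the effect of feedback on memory. At finite measurement resolution, the longest delay that the network can recall has order $\log n$ without feedback and order $\log^2 n$ with feedback, and nonlinear feedback cannot improve this order. Finally, the same network simulates every finite automaton with $n^c$ states, in real time and for an unlimited duration.
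\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer processes a signal $\{u_k\}$ with a fixed dynamical system and trains only a linear readout. The standard example is the echo state network (ESN) \cite{Jaeger},
\begin{equation}
x_{k+1}=\sigma(Ax_k+Bu_k),\qquad \hat y_k=W^\top x_k+W_0,
\end{equation}
in which $A\in\R^{n\times n}$ and $B\in\R^n$ are drawn at random and $\sigma(t)=(1+e^{-t})^{-1}$ acts on each component. When the reservoir is a physical device, its internal weights are hard to change and additional nodes are expensive.

Ehlers, Nurdin and Soh \cite{ENS} proposed replacing $u_k$ by $u_k+V^\top x_k$ and training the vector $V$ for each task. This uses only the existing input channel and the measured state. They proved that a small $V$ generically lowers the training cost, without a bound on the size of the gain. In their simulations the gain matched or exceeded that of doubling $n$. This raises the question of how many nodes one feedback signal can replace. A parameter count suggests a factor of two, since $V$ and $W$ have the same length.

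Several earlier works bear on this question. Maass, Joshi and Sontag \cite{MJS} showed that suitable feedback lets a fixed circuit emulate other dynamical systems, including finite state machines in the presence of noise. They do not bound the size of a random network that achieves this. Trained feedback in random networks has been studied numerically in \cite{Luko,SA}, and by mean-field methods for stationary outputs in \cite{MO}. Networks with designed weights simulate automata efficiently \cite{ADO}, and a state can be passed serially through a single delayed output \cite{SHG}. Malach \cite{Malach} showed that linear predictors become computationally universal when they may read their own thresholded outputs over additional time steps.

Universality and approximation bounds for ESNs with designed or specially structured random weights are given in \cite{GO,GGO}. The infinite-width limit of a random ESN is a recurrent kernel \cite{HS}. Convergence to it is known for finitely many input sequences \cite{Yang}, and with rates when the weights are redrawn at every step \cite{Dong}. Logarithmic memory in random networks without trained feedback was found, for a different model, in \cite{WML}.

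Here the reservoir has independent Gaussian weights, drawn once. The feedback is linear and scalar, it shares a channel with the input, and a new input arrives at every step. We prove three results for binary inputs.
\begin{itemize}
\item A convergent ESN with feedback and $n$ nodes solves a family of tasks for which every fixed reservoir with a linear readout needs more than $\exp(n^c)$ nodes (Theorem~\ref{thm:exp}).
\item Feedback raises the longest recallable delay from order $\log n$ to order $\log^2n$, with matching upper and lower bounds (Theorem~\ref{thm:mem}).
\item An ESN with feedback simulates every automaton with $n^c$ states (Theorem~\ref{thm:aut}).
\end{itemize}
The mechanism is the same in each case. The reservoir remembers only about $\log n$ values of its drive, but its linear readouts approximate a large class of nonlinear functions of these values. The feedback writes a summary of the past into the drive, and reads and rewrites it before it fades.

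Section~\ref{sec:theory} sets up the model. Section~\ref{sec:exp} develops the approximation tools and proves the exponential separation. Section~\ref{sec:tasks} treats delays and automata, and Section~\ref{sec:end} discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $|P|_1$ is the sum of the absolute values of the coefficients of a polynomial $P$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite. The positive constants $c,C$ may change from line to line. They depend only on the gain $g$ and, where one is used, on the dictionary defined in Section~\ref{sec:prelim}. We always take $n$ sufficiently large.

\section{Random Reservoirs with Feedback}\label{sec:theory}

\subsection{Gaussian Echo State Networks}

Fix $g\in(0,2)$, and draw all weights independently with
\[
A_{ij}\sim N(0,g^2/n),\qquad B_i\sim N(0,1).
\]
Since $\|A\|\to2g$, the usual sufficient condition for convergence, $\|A\|<4$, holds with high probability. Put $\rho=(2+g)/4<1$. If $\|A\|\le4\rho$, then $x\mapsto\sigma(Ax+Bv)$ is a $\rho$-contraction of $[0,1]^n$ for every $v\in\R$.

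A \emph{history} is a real sequence $h=(h_1,h_2,\dots)$ with the most recent value first. We write $Sh=(h_2,h_3,\dots)$ and $\cB_R=[-R,R]^{\mathbb N}$. By contraction, each history determines a unique state through
\begin{equation}\label{eq:X}
X(h)=\sigma\big(AX(Sh)+Bh_1\big).
\end{equation}
Histories that agree in their first $J$ entries give states within distance $\rho^J\sqrt n$.

Our theorems hold for all \emph{typical} reservoirs. This is a set of pairs $(A,B)$, specified in Lemma~\ref{lem:typ}, that has probability at least $1-1/n$ and does not depend on the task or the input.

\subsection{Feedback at Finite Resolution}

Both the feedback and the readout act on a measured state $\tilde x_k=x_k+e_k$:
\begin{equation}\label{eq:loop}
w_k=V^\top\tilde x_k,\quad v_k=u_k+w_k,\quad x_{k+1}=\sigma(Ax_k+Bv_k),\quad \hat y_k=W^\top\tilde x_k+W_0.
\end{equation}
We call $v_k$ the \emph{drive}. Unless stated otherwise, $u_k\in\{-1,1\}$. A statement holds \emph{at resolution $\eta$} if it holds for every error sequence with $\|e_k\|\le\eta$. For $e_k=0$, Eq.~\eqref{eq:loop} is the scheme of \cite{ENS}.

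The closed loop is \emph{convergent}, or has the echo state property, if for $e_k=0$ every binary input $\{u_k\}_{k\in\mathbb Z}$ admits exactly one trajectory $\{x_k\}_{k\in\mathbb Z}$. The network is \emph{started at rest} if $x_0=X(0,0,\dots)$, and in that case we set $v_k=0$ for $k<0$. For both kinds of trajectory,
\begin{equation}\label{eq:hk}
x_k=X(h^k),\qquad h^k=(v_{k-1},v_{k-2},\dots).
\end{equation}
The closed loop is therefore governed by the open-loop functional $h\mapsto V^\top X(h)$.

\section{Exponential Superiority of ESNs with Feedback}\label{sec:exp}

We first define the tasks. Fix a length $L$, and put $U_k=(u_{k-1},\dots,u_{k-L})$ and $\lambda=1-4^{-L}$. Let $b$ be the indicator of the word $\mathbf 1=(1,\dots,1)$. A \emph{sign table} is a function $a$ on $\{-1,1\}^L$ that vanishes at $\mathbf 1$ and takes values $\pm1$ elsewhere. The target $y^a$ is the unique bounded solution of
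\begin{equation}\label{eq:target}
y_k=\lambda\,a(U_k)\,y_{k-1}+b(U_k).
\end{equation}
This is a contracting scalar recursion, so the task has fading memory. Also $|y^a_k|\le1$, so predicting zero has mean-square error at most $1$.

\begin{theorem}[Feedback is worth exponentially many nodes]\label{thm:exp}
There are $c>0$ and lengths $L=\Theta(\log n)$ with the following properties.

(i) For every typical reservoir and every sign table $a$, there are $V$ and $W$ such that the closed loop is convergent and
\[
\sup_{k\in\mathbb Z}|\hat y_k-y_k^a|\le n^{-c}
\]
for every binary input. The error bound holds at resolution $1$.

(ii) Let the inputs be independent uniform signs. Let $x'$ be the state at time $0$ of any reservoir with $N\le\exp(n^c)$ nodes that does not depend on $a$. It may be arbitrary and even stochastic, provided $\E\|x'\|^2<\infty$. Then, averaging uniformly over sign tables,
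\[
\E_a\min_{W,W_0}\E\big(y_0^a-W^\top x'-W_0\big)^2\ge1-n^{-c}.
\]
\end{theorem}

\subsection{Preliminary Definitions}\label{sec:prelim}

For a bounded positive semidefinite kernel $K$ on histories, let $z$ be the centered Gaussian process with covariance $h_1h_1'+g^2K(Sh,Sh')$. Define
\[
(\mathcal TK)(h,h')=\E\,\sigma(z(h))\,\sigma(z(h')).
\]
Since $\|\sigma'\|_\infty^2+\|\sigma\|_\infty\|\sigma''\|_\infty=\frac1{16}+\frac1{6\sqrt3}<\frac16$, Gaussian interpolation gives
\begin{equation}\label{eq:contr}
\sup|\mathcal TK-\mathcal TK'|\le\tfrac{g^2}{6}\sup|K-K'|\le\tfrac23\sup|K-K'|.
\end{equation}
The suprema may be taken over all pairs of histories or over pairs in any $\cB_R$. From now on $K$ is the fixed point of $\mathcal T$. It has values in $[0,1]$, and it is the recurrent kernel of \cite{HS}. Its empirical counterpart is $K_n(h,h')=X(h)^\top X(h')/n$.

Let $\cH$ be the reproducing kernel Hilbert space of $K$. We use the standard criterion that $\|G\|_\cH\le M$ if and only if $M^2K(h,h')\succeq G(h)G(h')$.

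A dot denotes differentiation along a line $h+t\xi$ with $\|\xi\|_\infty\le1$. All bounds on dotted quantities are uniform in $\xi$. The functions $X(h)$ and $K(h,h)$ are smooth along such lines through bounded histories, by the implicit function theorem applied to their contracting recursions.

We next describe the functionals that the feedback will implement. A \emph{dictionary} is a finite family of functions on a set $D\subset\R$, of one of two kinds:
\begin{itemize}
\item[(I)] $D\subset[-2,2]$ is a finite union of disjoint compact intervals, and each function is a polynomial on each interval;
\item[(II)] $D=\R$, and each function is a polynomial in $1/(1+t^2)$ and $t/(1+t^2)$.
\end{itemize}
A \emph{rule of size $\ell$} is a finite sum $F=\sum_\nu\alpha_\nu F_\nu$ with $\sum_\nu|\alpha_\nu|\le e^\ell$, where each $F_\nu(h)$ is a product of at most $\ell$ factors $f(h_j)$, with $f$ in the dictionary and $j\le\ell$. A rule of size $\ell$ is also a rule of any larger size.

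\subsection{Lemmas for Implementing Rules in a Random Reservoir}

\begin{lemma}[Typical reservoirs]\label{lem:typ}
With probability at least $1-1/n$, the following hold:
\begin{itemize}
\item[(T1)] $\|A\|\le4\rho$, $\|B\|\le2\sqrt n$ and $\|B\|_\infty\le\log n$;
\item[(T2)] $|K_n(h,h')-K(h,h')|\le n^{-1/5}$ for all $h,h'\in\cB_n$;
\item[(T3)] $\|\ddot X\|\le C\sqrt n\log n$ on $\cB_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Standard Gaussian bounds \cite{Versh} show that (T1) fails with probability $o(1/n)$. For the other two properties we must handle the dependence of $X$ on $A$, which we do by a cavity argument.

\emph{Clamping a set of nodes.} Fix $J\le C\log n$ with $\rho^J\sqrt n\le n^{-9}$, the grid $\Gamma=n^{-10}\mathbb Z$, and a set $I$ of $m$ nodes. Run the network for $J$ steps from the zero state with drives in $\Gamma\cap[-n,n]$. At each step, overwrite the nodes in $I$ with arbitrary values in $\Gamma\cap[0,1]$. Let $\cN_I$ be the set of possible final states, and let $\cN_I^0$ be the subset obtained by always overwriting with zeros. These sets are independent of the rows $(A_i,B_i)_{i\in I}$, and
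\[
\log|\cN_I|\le Cm\log^2n,\qquad \log|\cN_I^0|\le C\log^2n.
\]
For $h\in\cB_n$, let $y(h)\in\cN_I$ be obtained by rounding the drives and the true values of the nodes in $I$ to the grid. Let $y^0(h)\in\cN_I^0$ use the same rounded drives. Under (T1), contraction gives
\begin{equation}\label{eq:net}
\|X(h)-y(h)\|\le n^{-8},\qquad \|y(h)-y^0(h)\|\le\sqrt m/(1-\rho).
\end{equation}

Condition on the rows outside $I$, and let $A_I$ consist of the rows in $I$. For fixed $y,y'$, the norm $\|A_I(y-y')\|$ is $gn^{-1/2}\|y-y'\|$ times the norm of a standard Gaussian vector in $\R^m$. A union bound gives
\begin{equation}\label{eq:rows}
\|A_I(y-y')\|\le C\sqrt{m/n}\,\log n\,\|y-y'\|\qquad\text{for all }y,y'\in\cN_I.
\end{equation}
Hoeffding's inequality and a union bound show that every average
\begin{equation}\label{eq:avg}
\frac1m\sum_{i\in I}\sigma(A_iy+B_it)\,\sigma(A_iy'+B_it'),\qquad y,y'\in\cN_I^0,\quad t,t'\in\Gamma\cap[-n,n],
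\end{equation}
is within $Cm^{-1/2}\log n$ of its conditional mean. For large $C$, each of these two events fails with probability at most $e^{-\log^2n}$. We impose them for all singletons, and for all blocks of a fixed partition of the nodes into blocks of size between $\sqrt n$ and $3\sqrt n$. We also assume (T1).

\emph{Proof of (T2).} Consider the average of $X_i(h)X_i(h')$ over one block, and expand both factors by Eq.~\eqref{eq:X}. Replace $X(Sh)$ and $X(Sh')$ by $y^0(Sh)$ and $y^0(Sh')$, and round $h_1$ and $h_1'$. By Eqs.~\eqref{eq:net} and \eqref{eq:rows} and the Cauchy--Schwarz inequality, the average changes by at most $C\sqrt{m/n}\log n$.

The new average has the form \eqref{eq:avg}. By Eq.~\eqref{eq:net}, the conditional covariances of its Gaussian arguments differ by at most $C\sqrt{m/n}$ from those defining $(\mathcal TK_n)(h,h')$. Averaging over the blocks, we get $|K_n-\mathcal TK_n|\le Cn^{-1/4}\log n$ on $\cB_n\times\cB_n$. Eq.~\eqref{eq:contr} then gives $|K_n-K|\le3Cn^{-1/4}\log n\le n^{-1/5}$.

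\emph{Proof of (T3).} Put $Z=AX(Sh)+Bh_1$. With componentwise products,
\[
\dot X=\sigma'(Z)\dot Z,\qquad \ddot X=\sigma''(Z)\dot Z^2+\sigma'(Z)A\ddot X(Sh).
\]
Hence $\|\dot X\|,\|\dot Z\|\le C\sqrt n$, and on each $\cB_R$,
\begin{equation}\label{eq:ddot}
\sup\|\ddot X\|\le C\sqrt n\,\sup\|\dot Z\|_\infty.
\end{equation}
In particular $\|\ddot X\|\le Cn$. For $h\in\cB_2$ and $t=n^{-2}$, Eqs.~\eqref{eq:net} and \eqref{eq:rows} with $I=\{i\}$ give
\[
|A_i(X(h+t\xi)-X(h))|\le Ct\log n+Cn^{-8}.
\]
Taylor's formula yields $|A_i\dot X|\le C\log n$. Thus $\|\dot Z\|_\infty\le C\log n$ on $\cB_2$, and Eq.~\eqref{eq:ddot} proves (T3).
\end{proof}

We now look for functions of moderate norm in $\cH$. Since $\E\,\sigma(z(h))=1/2$, the kernel $K-1/4$ is a covariance. Hence $K\succeq1/4$ and $\|1\|_\cH\le2$. Put $\kappa=8/g^2>2$ and
\[
q(h,h')=h_1h_1'+g^2\big(K(Sh,Sh')-\tfrac18\big),\qquad \omega(h)=\frac1{1+\kappa q(h,h)},\qquad \zeta(h)=(\omega,\,h_1\omega,\,h_1^2\omega).
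\]
From $h_1^2\le q(h,h)\le h_1^2+4$ we obtain
\begin{equation}\label{eq:zeta}
\zeta\in[-1,1]^3,\qquad \zeta_1+\zeta_3\ge\frac1{1+4\kappa},\qquad \omega\ge\omega_0:=\frac1{1+8\kappa}\ \text{ if }|h_1|\le2.
\end{equation}
Write $\zeta^{(j)}=\zeta(S^{j-1}h)$, $\omega_j=\omega(S^{j-1}h)$ and $\Omega=\prod_{j=1}^\ell\omega_j^{3/2}$.

\begin{lemma}[Weighted polynomials in the kernel space]\label{lem:poly}
Every polynomial $P$ in $\zeta^{(1)},\dots,\zeta^{(\ell)}$ satisfies $\|\Omega P\|_\cH\le C^{\ell+\deg P}|P|_1$.
\end{lemma}

\begin{proof}
The process defining $K=\mathcal TK$ can be written as $z=\beta+z^0$, where $\beta\sim N(0,1/\kappa)$ and $z^0$ is an independent centered Gaussian process with covariance $q$. Let $\Theta(t)=e^{-\kappa t^2/2}$. Then
\begin{equation}\label{eq:res}
\E\big[\sin(\pi\kappa\beta)\,\sigma(\beta+t)\big]=\sqrt{\pi\kappa/2}\;e^{-\kappa\pi^2/2}\,\Theta(t).
\end{equation}
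To see this, integrate $\Theta(\beta-i\pi)\sigma(\beta+t)$ around the strip $0\le\operatorname{Im}\beta\le2\pi$. The sigmoid has period $2\pi i$, and the only pole is at $\beta=i\pi-t$, with residue $\Theta(t)$.

Eq.~\eqref{eq:res} and the Cauchy--Schwarz inequality in $\beta$ give $K\succeq c\,\E\,\Theta(z^0(h))\Theta(z^0(h'))$. Writing $\omega'=\omega(h')$, this Gaussian integral equals
\[
\big((\omega\omega')^{-1}-\kappa^2q(h,h')^2\big)^{-1/2}
=\sum_{m\ge0}\binom{2m}{m}\Big(\frac\kappa2\Big)^{2m}(\omega\omega')^{m+1/2}\,q(h,h')^{2m}.
\]
Every term is positive semidefinite, and every numerical coefficient is at least $1$. From $K\succeq1/4$ we also have
\[
q(h,h')\succeq h_1h_1'+\tfrac{g^2}{4}K(Sh,Sh')+\tfrac{g^2}{16}.
\]
For $m\ge1$ and $0\le r\le2m-1$, the Schur product theorem therefore gives
\[
K(h,h')\succeq c^m(\omega\omega')^{m+1/2}(h_1h_1')^rK(Sh,Sh').
\]
Consequently $\|\omega^{m+1/2}h_1^r\,(G\circ S)\|_\cH\le C^m\|G\|_\cH$ for every $G\in\cH$.

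A monomial of degree $i$ in $\zeta$, multiplied by $\omega^{3/2}$, equals $\omega^{m+1/2}h_1^r$ with $m=i+1$ and $r\le2i$. Starting from $G=1$ and applying the last inequality $\ell$ times proves the claim for monomials. The triangle inequality finishes the proof.
\end{proof}

The cost in Lemma~\ref{lem:poly} is exponential in the total degree. Approximating the factors of a rule separately to accuracy $e^{-\ell}$ would give total degree of order $\ell^2$, which is too large. We instead truncate a product of series by total order, a device due to Sherstov \cite{Sherstov}.

We use the following form of the Bernstein--Walsh--Siciak theorem \cite{Siciak,Lev}. \emph{If $f$ is real analytic on a neighborhood of a compact set $Y\subset\R^3$, then there are $C$ and $\theta<1$ such that, for every $i$, some polynomial of degree at most $i$ is within $C\theta^i$ of $f$ on $Y$.}

\begin{lemma}[Approximation of rules in the kernel space]\label{lem:rkhs}
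For each dictionary there is a constant $C_1$ such that every rule $F$ of size $\ell\ge1$ admits $G\in\cH$ with
\[
\|G\|_\cH\le e^{C_1\ell},\qquad |G-F|\le e^{-\ell}\ \text{ on }D^{\mathbb N}\cap\cB_2.
\]
For kind (II), one also has $|G|\le|F|+e^{-\ell}$ on all histories, and $|\dot G-\dot F|\le e^{-\ell}$ and $|\ddot G|\le e^{C_1\ell}$ on $\cB_2$.
\end{lemma}

\begin{proof}
For $f$ in the dictionary and $h_1\in D$, we can write $f(h_1)=\hat f(\zeta(h))$, where $\hat f$ is real analytic near a compact set $Y$ containing all these values of $\zeta$. This follows from Eq.~\eqref{eq:zeta}. For kind (I) we use $h_1=\zeta_2/\zeta_1$, and for kind (II) we use
\[
\frac1{1+h_1^2}=\frac{\zeta_1}{\zeta_1+\zeta_3},\qquad \frac{h_1}{1+h_1^2}=\frac{\zeta_2}{\zeta_1+\zeta_3}.
\]
Enlarge $Y$ to a finite union of nondegenerate cubes inside the domain of analyticity. Differences of successive polynomial approximants give an expansion
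\begin{equation}\label{eq:series}
\hat f=\sum_{i\ge0}p_i,\qquad \deg p_i\le i,\qquad |p_i|+\|\nabla p_i\|\le C\theta^i\ \text{ on }Y,\qquad |p_i|_1\le C^{i+1}.
\end{equation}
The gradient bound follows from Markov's inequality on each cube, after increasing $\theta<1$. The coefficient bound holds for any polynomial of degree at most $i$ that is bounded by a constant on a fixed cube.

Expand each factor of each $F_\nu$ by Eq.~\eqref{eq:series}, and keep the terms whose indices sum to at most $Q$. The discarded terms of one product sum in absolute value to at most
\[
C^\ell\sum_{i_1+\dots+i_\ell>Q}\theta^{i_1+\dots+i_\ell}\le\theta^{Q/2}\Big(\frac C{1-\sqrt\theta}\Big)^\ell.
\]
Their first derivatives in the variables $\zeta^{(j)}$ obey the same bound with an extra factor $\ell$. Summing over $\nu$ gives a polynomial $P$ with $\deg P\le Q$ and $|P|_1\le C^{Q+\ell}$. On $D^{\mathbb N}$, the error $P-F$ and its first derivatives in the $\zeta^{(j)}$ are at most $C^\ell\theta^{Q/2}$.

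It remains to cancel the weight $\Omega$. The series
\[
\omega^{-3/2}=\sum_{i\ge0}\binom{i+1/2}{i}(1-\omega)^i
\]
has nonnegative terms on $(0,1]$ and satisfies the bounds in Eq.~\eqref{eq:series} on $[\omega_0,1]$. Let $P_0$ be the truncation of $\prod_{j\le\ell}\omega_j^{-3/2}$ at total order $Q$, and put $\Pi=\Omega P_0$. Then $0\le\Pi\le1$ on all histories. On $\cB_2$, the function $1-\Pi$ and its first derivatives in the $\omega_j$ are at most $C^\ell\theta^{Q/2}$.

Set $G=\Pi P$, so that
\[
|G|\le|P|,\qquad G-F=\Pi(P-F)-(1-\Pi)F.
\]
We have $|F|\le C^\ell$, and for kind (II) also $|\dot F|\le C^\ell$. Moreover, $\dot\zeta$ and $\ddot\zeta$ are bounded on $\cB_2$. Indeed,
\[
K(h,h)=\psi\big(h_1^2+g^2K(Sh,Sh)\big),\qquad \psi(t)=\E_{z\sim N(0,t)}\,\sigma(z)^2,
\]
with $g^2|\psi'|\le2/3$ and $|\psi''|\le C$, and we may differentiate this recursion twice.

Take $Q$ to be a large constant multiple of $\ell$. All the stated errors are then at most $e^{-\ell}$. Since $G=\Omega P_0P$, Lemma~\ref{lem:poly} gives $\|G\|_\cH\le C^\ell$, and the chain rule gives $|\ddot G|\le C^\ell$ on $\cB_2$.
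\end{proof}

\begin{lemma}[Implementation of rules by a finite reservoir]\label{lem:impl}
For each dictionary there is $c_0\in(0,1/4)$ with the following property. For every typical reservoir and every rule $F$ of size at most $c_0\log n$, there is $V$ with $\|V\|\le n^{-1/4}$ such that
\begin{itemize}
\item[(a)] $|V^\top X-F|\le n^{-c_0}$ on $D^{\mathbb N}\cap\cB_2$.
\end{itemize}
For kind (II), in addition,
\begin{itemize}
\item[(b)] $|V^\top X|\le|F|+n^{-c_0}$ on $\cB_n$;
\item[(c)] $V^\top X-F$ is $n^{-c_0}$-Lipschitz on $\cB_{3/2}$ for the supremum norm.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rkhs} with $\ell=\lfloor\log n/(100C_1)\rfloor$, so that $\|G\|_\cH\le M:=n^{1/100}$. Put $\epsilon=n^{-1/15}$.

We expand $G$ greedily, as in the perceptron convergence proof. Start from $R_0=G$. As long as there is $h^{(i)}\in\cB_n$ with $|R_{i-1}(h^{(i)})|>\epsilon$, set
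\[
R_i=R_{i-1}-\epsilon s_iK(h^{(i)},\cdot),\qquad s_i=\operatorname{sign}R_{i-1}(h^{(i)}).
\]
By the reproducing property and $K\le1$, each step lowers $\|R_i\|_\cH^2$ by at least $\epsilon^2$. The process therefore stops after $r\le M^2/\epsilon^2\le n^{1/5}$ steps. Define
\begin{equation}\label{eq:V}
V=\frac\epsilon n\sum_{i=1}^rs_iX(h^{(i)}).
\end{equation}
By (T2),
\begin{align*}
|V^\top X-G|&\le\epsilon+r\epsilon n^{-1/5}\le2\epsilon\quad\text{on }\cB_n,\\
n\|V\|^2&\le\|G-R_r\|_\cH^2+(M^2/\epsilon)^2n^{-1/5}\le4M^2+1.
\end{align*}
This proves the norm bound, (a) and (b) for small $c_0$.

For (c), let $E=V^\top X-G$. By (T3) and Lemma~\ref{lem:rkhs}, $|\ddot E|\le CM\log n$ on $\cB_2$. Taylor's formula with step $t=n^{-1/25}$ gives, on $\cB_{3/2}$,
\[
|\dot E|\le4\epsilon/t+CtM\log n\le n^{-1/40}.
\]
Adding $|\dot G-\dot F|\le e^{-\ell}$ and integrating along segments proves (c).
\end{proof}

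\subsection{Proving the Exponential Superiority}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}(i)}]
The feedback will carry a small multiple of the target. We need one function that reads the input from the drive and another that reads the feedback. We use the dictionary of kind (II) consisting of
\[
\chi(t)=\frac{2t}{1+t^2},\qquad \phi(t)=\frac{t(t^2-1)(1+3t^2)}{(1+t^2)^3}.
\]
Here $|\chi|\le1$, $\chi(\pm1)=\pm1$, $\phi(\pm1)=0$ and $\phi'(\pm1)=1$. The identity
\[
(1+t^2)^3-t(t+1)(1+3t^2)=(t-1)^2(t^4+2t^3+3t^2+t+1)
\]
and the oddness of $\phi$ show that $|\phi(t)|\le\big||t|-1\big|$. Hence
\begin{equation}\label{eq:phi}
|\phi(u+w)|\le|w|\qquad\text{for }u=\pm1\text{ and all }w\in\R.
\end{equation}

Take $c_0$ from Lemma~\ref{lem:impl}, and put $L=\lfloor c_0\log n/12\rfloor$, $T=4^L$ and $\delta=T^{-5}$. Then $\lambda=1-1/T$ and $n^{-c_0}+n^{-1/4}\le T^{-8}$.

Extend $a$ and $b$ multilinearly to $[-1,1]^L$. The extensions and their first partial derivatives are bounded by $1$. By Parseval's identity, each has coefficient sum at most $2^{L/2}$. Therefore
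\[
F(h)=\lambda\,a\big(\chi(h_1),\dots,\chi(h_L)\big)\,\phi(h_1)+\delta\,b\big(\chi(h_1),\dots,\chi(h_L)\big)
\]
is a rule of size $L+1$. Let $V$ implement it, and take $W=V/\delta$ and $W_0=0$.

\emph{Every trajectory has small feedback.} Consider any bi-infinite trajectory with $\|e_k\|\le1$. Its states lie in $[0,1]^n$, so $|w_k|\le n^{-1/4}(\sqrt n+1)$ and $h^k\in\cB_n$. Lemma~\ref{lem:impl}(b) and Eqs.~\eqref{eq:hk} and \eqref{eq:phi} give
\[
|w_k|\le\lambda|w_{k-1}|+\delta+T^{-8}.
\]
Taking the supremum over $k$ yields $|w_k|\le2T^{-4}$ for all $k$.

\emph{Accuracy.} We can now use Lemma~\ref{lem:impl}(a) and expand $F$ about the input word $U_k$. This gives
\[
w_k=\lambda\,a(U_k)\,w_{k-1}+\delta\,b(U_k)+O(LT^{-8}).
\]
Subtract $\delta$ times Eq.~\eqref{eq:target} and take the supremum again. We obtain $|w_k-\delta y^a_k|\le CLT^{-7}$. Since $\hat y_k=w_k/\delta$, the output error is at most $CLT^{-2}\le n^{-c}$.

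\emph{Convergence.} Let $e_k=0$. A bi-infinite trajectory exists by compactness of $[0,1]^n$. Suppose that two trajectories have the same input and feedback signals $w,w'$. On the convex set where $|h_j-u_{k-j}|\le2T^{-4}$ for all $j$, we have $\sum_j|\partial F/\partial h_j|\le\lambda+CLT^{-4}$. Lemma~\ref{lem:impl}(c) then gives
\[
\sup_k|w_k-w_k'|\le\big(1-T^{-1}+CLT^{-4}+T^{-8}\big)\sup_k|w_k-w_k'|.
\]
The factor is less than $1$. So $w=w'$, and the states agree by Eq.~\eqref{eq:hk}.
\end{proof}

Part (ii) uses the familiar fact that a linear space cannot approximate many more nearly orthogonal functions than its dimension \cite{Barron,Dambre}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}(ii)}]
Let $\tau$ be the least $j\ge0$ with $U_{-j}=\mathbf 1$. Let $\mathcal O$ be the set of words that occur an odd number of times among $U_{-j}$, $0\le j<\tau$. Then
\[
y_0^a=\lambda^\tau\prod_{U\in\mathcal O}a(U).
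\]
Considering disjoint windows shows that $\E\tau\le L2^L$. Hence $\E(y_0^a)^2\ge1-2L2^{-L}$.

Put $m=\lfloor2^{L/3}\rfloor$, and call the last $L-1$ entries of a word its \emph{tail}. Let $\mathcal G$ be the event that $U_0,\dots,U_{-m+1}$ all differ from $\mathbf 1$ and have distinct tails. Two tails at different times agree with probability $2^{-(L-1)}$, even if they overlap. Thus $\mathbb P(\mathcal G^c)\le m^22^{-L}$.

We claim that for every set $O$ of words,
\begin{equation}\label{eq:atom}
\mathbb P(\mathcal G\cap\{\mathcal O=O\})\le2^{-m}.
\end{equation}
Condition on the inputs before time $-m$. On $\mathcal G$, these inputs and $\mathcal O$ determine the unordered set $\{U_0,\dots,U_{-m+1}\}$. The tail of $U_{-m+1}$ is known, and exactly one member of the set has that tail. This determines $u_{-m}$, and hence the tail of the next word. Continuing in this way determines $u_{-m},\dots,u_{-1}$, which proves Eq.~\eqref{eq:atom}.

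For distinct sets $O$ not containing $\mathbf 1$, the products $\prod_{U\in O}a(U)$ are orthonormal under $\E_a$. Let $f$ be any random variable that does not depend on $a$ and has $\E f^2=1$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:atom},
\[
\E_a\big(\E[f\,y_0^a1_{\mathcal G}]\big)^2=\sum_O\big(\E[f\lambda^\tau1_{\mathcal G}1_{\mathcal O=O}]\big)^2\le2^{-m}\sum_O\E[f^21_{\mathcal O=O}]=2^{-m}.
\]
Let $\mathcal P$ be the orthogonal projection in $L^2$ onto the span of $1$ and the coordinates of $x'$. Summing over an orthonormal basis of this span gives
\[
\E_a\|\mathcal Py_0^a\|_{L^2}^2\le2(N+1)2^{-m}+2\,\mathbb P(\mathcal G^c).
\]
The average optimal error is therefore at least
\[
1-2L2^{-L}-2(N+1)2^{-m}-2m^22^{-L}.
\]
Since $m$ grows as a positive power of $n$, this is at least $1-n^{-c}$ when $N\le\exp(n^c)$ and $c$ is small.
\end{proof}

\subsection{The Choice of Feedback Vector}

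The histories $h^{(i)}$ and signs $s_i$ in Eq.~\eqref{eq:V} depend on the rule, $g$ and $n$, but not on $(A,B)$. The same list of fewer than $n$ probe signals thus serves every typical reservoir. One records the open-loop responses to these signals and forms their signed sum, without knowing the internal weights.

Only the exponent $c$ in the node count $\exp(n^c)$ can be improved. Indeed, rounding the entries of $V$ to multiples of $n^{-3}$ changes $V^\top X$ and $V^\top\dot X$ by $O(n^{-2})$, which does not affect the proof. There are at most $\exp(Cn\log n)$ rounded vectors. Running their closed loops side by side gives a single reservoir with $\exp(Cn\log n)$ nodes that solves all the tasks.

\section{Results on Memory and Finite-State Tasks}\label{sec:tasks}

In this section the dictionaries are of kind (I), and consist of the identity function and the indicators of the intervals. The \emph{label} of a drive is the interval that contains it. Suppose that a function of $h_1,\dots,h_\ell$ is affine, with bounded coefficients, once their labels are fixed. Summing over the possible label sequences shows that it is a rule of size $C\ell$. At resolution $1$, Lemma~\ref{lem:impl} implements such a rule, as a feedback or as a readout, with error at most
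\[
\varepsilon=n^{-c_0}+n^{-1/4},
\]
provided that $C\ell\le c_0\log n$ and all past drives lie in $D$.

One interval is centered at $0$ and labels the drives at negative times as \emph{blank}. A window that contains a blank reveals the current time and all inputs so far.

\subsection{Results on the Delay Task}

A network started at rest \emph{recalls delay $d$} if $|\hat y_k-u_{k-d}|\le1/2$ for all $k\ge d$ and all binary inputs. Let $d_0$ be the supremum of the delays recalled at resolution $\eta$ by some readout with $V=0$. Let $d_1$ be the same quantity when $V$ may also be chosen.

\begin{theorem}[Feedback squares the memory]\label{thm:mem}
For every typical reservoir and every $0<\eta\le1$,
\[
c\log n\le d_0\le C\log(n/\eta),\qquad c\log^2n\le d_1\le C\log^2(n/\eta).
\]
Every delay up to the respective lower bound is recalled with error at most $n^{-c}$. The upper bounds remain valid for arbitrary nonlinear readouts and scalar feedback functions of the measured state.
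\end{theorem}

The bounds match whenever $\eta$ is at least a fixed negative power of $n$.

\begin{lemma}[Finite number of resolvable states]\label{lem:states}
Let a typical reservoir be started at rest, with any scalar feedback function of $\tilde x_k$. One can choose errors with $\|e_k\|\le\eta$ so that $\tilde x_{k+1}$ is a function of $(\tilde x_k,u_k)$ and all measured states lie in a fixed set $\cN$ with $\log|\cN|\le C\log^2(n/\eta)$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the set of all states $X(h)$. It is mapped into itself by every real drive. For fixed $y$, the curve $t\mapsto\sigma(Ay+Bt)$ has monotone coordinates, so its length is at most $n$. It is therefore covered by $n/s+2$ balls of radius $s$.

Start from $y=0$ and repeat this covering $J$ times, applying it each time to all the centers just obtained. By contraction, $\mathcal X$ is covered by $(n/s+2)^J$ balls of radius $\rho^J\sqrt n+s/(1-\rho)$. Take $s=(1-\rho)^2\eta/4$, and $J\le C\log(n/\eta)$ with $\rho^J\sqrt n\le(1-\rho)\eta/4$. This yields a $(1-\rho)\eta$-net $\cN\subset\mathcal X$ of the stated size.

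Let $\tilde x_0$ be a nearest net point to $x_0$, and let $\tilde x_{k+1}$ be a nearest net point to $\sigma(A\tilde x_k+Bv_k)\in\mathcal X$, with ties broken in a fixed order. The drive $v_k$ is a function of $(\tilde x_k,u_k)$. By induction, $\|e_{k+1}\|\le\rho\|e_k\|+(1-\rho)\eta\le\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mem}}]
\emph{Without feedback.} The function $h\mapsto h_d$ is a rule of size $d$, which gives the lower bound. If $\rho^J\sqrt n\le\eta$, then $X(v_{k-1},\dots,v_{k-J},0,0,\dots)$ is an admissible measurement of $x_k$. It depends only on the last $J$ inputs, so $d_0\le J$.

\emph{Upper bound with feedback.} Use the errors of Lemma~\ref{lem:states}. The outputs at times $d,\dots,2d-1$ are functions of $\tilde x_d$ and the inputs from time $d$ on. If delay $d$ is recalled, their signs are $u_0,\dots,u_{d-1}$. Hence $2^d\le|\cN|$.

\emph{Lower bound with feedback.} We pack a block of inputs into one real number, using a Cantor code as in \cite{SS}. This number is copied from frame to frame and finally unpacked one digit at a time. Unpacking amplifies errors, but each number is discarded before they become significant.

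Divide time into frames of length $p=2m$, where frame $f$ begins at time $fp$. For the purpose of defining the ideal signal, put $u_k=1$ for $k<0$. Encode the inputs of frame $f$ by the $m$ digits
\[
\gamma_{f,i}=\tfrac12u_{fp+2i}+\tfrac14u_{fp+2i+1}\in\{\pm\tfrac14,\pm\tfrac34\},\qquad 0\le i<m.
\]
A nonempty sum $r=\sum_{i\ge0}8^{-i}\gamma_i$ of such digits is within $3/28$ of its leading digit, which we denote by $[r]$. For $k=fp+j$, define
\begin{equation}\label{eq:reg}
r_k=\begin{cases}
\sum_{i=0}^{m-1}8^{-i}\gamma_{f-1,i},& j=0,\\
r_{k-p-1},&1\le j\le m,\\
8\,(r_{k-1}-[r_{k-1}]),& m<j<2m.
\end{cases}
\end{equation}
For $j\le m$, the number $r_{fp+j}$ is the code of frame $f-1-j$. It follows that
\begin{equation}\label{eq:unpack}
[r_{fp+m+i}]=\gamma_{f-1-m,\,i}\qquad\text{for }0\le i<m.
\end{equation}

The ideal drive is $u_k+\mu_k/4+r_k/10$, where $\mu_k=1$ at the start of a frame and $\mu_k=0$ otherwise. Let $D$ consist of the intervals of radius $1/50$ about $0$ and about the sixteen points $u+\mu/4+\gamma/10$. These intervals are disjoint. If $r_k$ is perturbed by at most $1/20$, the drive stays in the same interval, and its label gives $u_k$, $\mu_k$ and the leading digit.

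The last $2p$ labels thus determine $j$ and all the digits needed in Eq.~\eqref{eq:reg}. Given these labels, the next feedback value $\mu_k/4+r_k/10$ is an affine function of at most one past drive, with bounded coefficients. Where Eq.~\eqref{eq:reg} refers to a negative time, we use the known ideal value. We assign the value zero to label sequences that never occur. This defines a rule of size $Cm$. Let $V$ implement it.

As long as all labels are correct, each step adds an error of at most $10\varepsilon$ to $r_k$. Slot $j=0$ depends only on labels and inherits no error. So slots $j\le m$ have error at most $10(m+1)\varepsilon$, and slot $m+i$ has error at most $10(m+2)8^i\varepsilon$. For $m\le c\log n$ these errors are below $1/20$. By induction on $k$, all labels are correct for all time.

Given $d\ge6$, write $d=2m(m+2)+e$ with $m\ge1$ and $0\le e<4m+6$. For $k\ge d$, write $k-e=(f+1)p+j$ with $0\le j<p$. Then $k-d=(f-1-m)p+j$. By Eq.~\eqref{eq:unpack}, $u_{k-d}$ is determined by the labels of frame $f$, which lie among the last $2p+e$ drives. It is therefore given by a rule of size $Cm$, which we implement by $W$. Since $m\le\sqrt d$, this works for all $6\le d\le c\log^2n$. Shorter delays need no feedback.
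\end{proof}

\begin{corollary}[Node dependence of the delay task]
At any fixed resolution $\eta\in(0,1]$, the size at which typical reservoirs recall delay $d$ is $e^{\Theta(d)}$ without feedback and $e^{\Theta(\sqrt d)}$ with feedback. Matching the memory of $n$ nodes with feedback takes $n^{\Theta(\log n)}$ nodes without it.
\end{corollary}

\begin{proof}
Solve the bounds of Theorem~\ref{thm:mem} for $n$.
\end{proof}

This gain is lost if the constraint of \cite{ENS} is imposed with a fixed margin, that is, if $\|A+BV^\top\|\le4\rho'$ for a fixed $\rho'<1$. Under exact measurement, two inputs that differ only $d$ steps back then give states within $(\rho')^{d-1}\sqrt n$. A single measurement error can confuse these states once $d$ exceeds a constant multiple of $\log(n/\eta)$.

\subsection{Results on Finite Automata}

An automaton has a finite set of states, an initial state $s_0$, transitions $s_{k+1}=\Delta(s_k,u_k)$ and outputs $y_k=o(s_k)\in[-1,1]$.

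\begin{theorem}[Real-time simulation with polynomially many nodes]\label{thm:aut}
For every typical reservoir and every automaton with at most $n^c$ states, there are $V$ and $W$ such that the network, started at rest, satisfies $|\hat y_k-y_k|\le n^{-c}$ for all $k\ge0$ and all binary inputs. This holds at resolution $1$, even if an arbitrary disturbance of size at most $1/20$ is added to every input.
\end{theorem}

\begin{proof}
We transmit the state serially, as in \cite{SHG}. Name the states by words in $\{-1,1\}^m$ with $m=\lceil c\log_2n\rceil$, and use frames of length $p=m+1$. The ideal feedback is $0$ at time $fp$. At time $fp+j$, for $1\le j\le m$, it is one quarter of the $j$th letter of $s_{fp}$. Let $D$ consist of the seven disjoint intervals of radius $1/10$ about $0,\pm\frac34,\pm1,\pm\frac54$. A label that is not blank determines both the input and the ideal feedback.

Suppose that all labels before time $k$ are correct, where $fp\le k<(f+1)p$. If $f\ge1$, the last $2p$ labels show the frame boundaries, the complete name of $s_{(f-1)p}$, and all inputs since time $(f-1)p$. They therefore determine $s_{fp}$, $s_k$ and the next ideal feedback. If $f=0$, the blanks and the known initial state give the same information.

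Hence the ideal feedback and $y_k$ are bounded functions of the last $2p$ labels, and so are rules of size $Cp$. For small $c$, Lemma~\ref{lem:impl} implements them by $V$ and $W$. The next drive then differs from its ideal value by at most $1/20+\varepsilon<1/10$, so its label is correct. Induction on $k$ completes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

The value of state feedback is not determined by the number of parameters it adds. In an unstructured random reservoir, one scalar loop can replace exponentially many nodes while preserving the echo state property. It squares the length of the memory, which is the most that any scalar feedback can do, and it gives real-time simulation of finite automata at polynomial cost.

The results are asymptotic, and the exponents produced by the proofs are small. They do not predict the gain for the small networks simulated in \cite{ENS}, whose weights were uniform rather than Gaussian. Nor does every task benefit, since Lemma~\ref{lem:impl} already handles all bounded functions of the last $c\log n$ binary inputs without feedback. Our constructions use the gap between the input symbols to separate the input from the feedback, and we make no claim for inputs with a continuous range. The loops in Theorems~\ref{thm:mem} and \ref{thm:aut} contain a clock and, unlike the loop in Theorem~\ref{thm:exp}, are not convergent. This is unavoidable for general automata. For the delay task, we do not know whether a convergent loop can reach order $\log^2n$.

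Finally, our feedback vectors are built from a description of the task through Eq.~\eqref{eq:V}. It remains open whether gradient descent on input and output data finds vectors of comparable quality.

\begin{thebibliography}{99}

\bibitem{Jaeger} H.~Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).

\bibitem{ENS} P.~J. Ehlers, H.~I. Nurdin, D.~Soh, Improving the performance of echo state networks through state feedback, arXiv:2312.15141.

\bibitem{MJS} W.~Maass, P.~Joshi, E.~D. Sontag, Computational aspects of feedback in neural circuits, PLoS Comput. Biol. 3 (2007) e165.

\bibitem{Luko} M.~Luko\v{s}evi\v{c}ius, Echo state networks with trained feedbacks, Tech. Rep. 4, Jacobs University Bremen (2007).

\bibitem{SA} D.~Sussillo, L.~F. Abbott, Generating coherent patterns of activity from chaotic neural networks, Neuron 63 (2009) 544--557.

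\bibitem{MO} F.~Mastrogiuseppe, S.~Ostojic, A geometrical analysis of global stability in trained feedback networks, Neural Comput. 31 (2019), arXiv:1809.02386.

\bibitem{ADO} N.~Alon, A.~K. Dewdney, T.~J. Ott, Efficient simulation of finite automata by neural nets, J. ACM 38 (1991) 495--514.

\bibitem{SHG} H.~T. Siegelmann, B.~G. Horne, C.~L. Giles, Computational capabilities of recurrent NARX neural networks, IEEE Trans. Syst. Man Cybern. B 27 (1997) 208--215.

\bibitem{Malach} E.~Malach, Auto-regressive next-token predictors are universal learners, ICML (2024), arXiv:2309.06979.

\bibitem{GO} L.~Grigoryeva, J.-P. Ortega, Echo state networks are universal, Neural Networks 108 (2018) 495--508.

\bibitem{GGO} L.~Gonon, L.~Grigoryeva, J.-P. Ortega, Approximation bounds for random neural networks and reservoir systems, Ann. Appl. Probab. 33 (2023) 28--69.

\bibitem{HS} M.~Hermans, B.~Schrauwen, Recurrent kernel machines: computing with infinite echo state networks, Neural Comput. 24 (2012) 104--133.

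\bibitem{Yang} G.~Yang, Wide feedforward or recurrent neural networks of any architecture are Gaussian processes, NeurIPS (2019).

\bibitem{Dong} J.~Dong, R.~Ohana, M.~Rafayelyan, F.~Krzakala, Reservoir computing meets recurrent kernels and structured transforms, NeurIPS (2020), arXiv:2006.07310.

\bibitem{WML} E.~Wallace, H.~R. Maei, P.~E. Latham, Randomly connected networks have short temporal memory, Neural Comput. 25 (2013) 1408--1439.

\bibitem{Versh} R.~Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

\bibitem{Sherstov} A.~A. Sherstov, Making polynomials robust to noise, Theory Comput. 9 (2013) 593--615.

\bibitem{Siciak} J.~Siciak, On some extremal functions and their applications in the theory of analytic functions of several complex variables, Trans. Amer. Math. Soc. 105 (1962) 322--357.

\bibitem{Lev} N.~Levenberg, Approximation in $\mathbb C^N$, Surv. Approx. Theory 2 (2006) 92--140.

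\bibitem{Barron} A.~R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inf. Theory 39 (1993) 930--945.

\bibitem{Dambre} J.~Dambre, D.~Verstraeten, B.~Schrauwen, S.~Massar, Information processing capacity of dynamical systems, Sci. Rep. 2 (2012) 514.

\bibitem{SS} H.~T. Siegelmann, E.~D. Sontag, On the computational power of neural nets, J. Comput. Syst. Sci. 50 (1995) 132--150.

\end{thebibliography}

\end{document}
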